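\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\TL}{\mathsf{TL}}
\newcommand{\TLs}{\mathsf{TL}^{\mathrm{s}}}
\newcommand{\UC}{\mathsf{UC}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\val}{\mathrm{val}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\Set}{\mathbf{Set}}
\newcommand{\wdg}{\mathbin{\curlyvee}}
\newcommand{\rel}[1]{\langle #1\rangle}

\title{Verification as truncation is \textsc{Tower}-complete\\ over mere propositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Artemov and Protopopescu proposed to read the modality of intuitionistic epistemic logic as propositional truncation. We study the modal formulas that are provable in type theory under this reading, with disjunction read as the sum of types. When the atoms stand for mere propositions, we prove that this logic is decidable, and that Martin-L\"of type theory with function extensionality, elementary toposes and proof-relevant Kripke models all determine the same formulas. We then prove that it is \textsc{Tower}-complete, and that one occurrence of the modality suffices for hardness. The lower bound also holds when the atoms stand for arbitrary types; decidability is left open in that case. It follows that neither logic has a natural deduction calculus with the subformula property whose inferences can be checked in elementary time.
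\end{abstract}

\section*{Introduction}

Intuitionistic epistemic logic adds a clause for verification to the Brouwer-Heyting-Kolmogorov (BHK) interpretation: evidence for $\Box A$ guarantees that $A$ has a proof, and need not supply one. To explain the clause, Artemov and Protopopescu \cite[\S 2.1]{artemov} point to type theory, where the truncation $\|A\|$ records only whether the type $A$ is inhabited.

Their systems $\mathsf{IEL}^{-}$ and $\mathsf{IEL}$ are sound for this reading, and they are well behaved. Perini Brogi \cite{analytic} gives a natural deduction calculus for $\mathsf{IEL}^{-}$ with the subformula property, and $\mathsf{IEL}$ is \textsc{PSpace}-complete \cite{ky}. But truncation obeys more laws than belief does, as is observed in \cite{brogi}, where a proof-theoretic comparison of the two is proposed. Moreover, the calculus of \cite{analytic} is offered as a kernel, from which stronger modalities should be reached by adding elimination rules.

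It is therefore natural to ask whether truncation can be reached in that way. Which modal formulas does type theory prove? Can we decide them? Do they have an analytic calculus?

The difficulty lies in disjunction. A truncation may be eliminated into any type whose elements are provably equal, so \emph{provability comes to depend on identity of proofs}. For example, if $A$ and $B$ are incompatible, then $\|A\|+\|B\|$ has at most one element, and we obtain
\begin{equation}\label{eq:disjoint}
\neg(A\wedge B)\rightarrow\Box(A\vee B)\rightarrow\Box A\vee\Box B .
\end{equation}
In general, a proof of a propositional formula may pass through dependent types and equations that do not appear in the formula.

We write $\TL$ for the logic in which the atoms are \textbf{mere propositions}, and $\TLs$ for the schematic logic in which they are \textbf{arbitrary types}. Our results are the following.
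\begin{itemize}
\item $\TL$ is \textbf{complete} for proof-relevant Kripke models and for elementary toposes.
\item $\TL$ is \textbf{decidable}.
\item $\TL$ is \textbf{\textsc{Tower}-complete}, and it is already hard for formulas with a single $\Box$. By contrast, its $\Box$-free and $\vee$-free fragments are in \textsc{PSpace}. The logic $\TLs$ is \textsc{Tower}-hard.
\item Neither logic has an \textbf{analytic calculus}. Here a calculus works with sequents $\Gamma\Rightarrow A$, where $\Gamma$ is a finite set of formulas, and its inferences can be checked in elementary time.
\end{itemize}
We do not settle whether $\TLs$ is decidable.

Section~\ref{sec1} introduces the two logics and their models. Section~\ref{sec2} proves completeness and decidability. The idea is that a proof is determined by its values at the nodes where all atoms are decided, and that it suffices to compare these values two at a time. Section~\ref{sec3} proves the lower bound by a reduction from tiling. Section~\ref{sec4} draws the proof-theoretic consequences. We end with related work.

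\section{The logic $\TL$}\label{sec1}

Formulas are built from atoms by $\top,\bot,\wedge,\vee,\rightarrow,\Box$. By \emph{type theory} we mean intensional Martin-L\"of type theory with function extensionality, propositional truncation, and a universe closed under the type formers \cite[Chapters 1--3]{hott}. Univalence is not assumed. A type is a \emph{mere proposition} if any two of its elements are equal. We read a formula as a type by reading the connectives as $1,0,\times,+,\rightarrow,\|\cdot\|$.

\begin{definition}
$\TLs$ is the set of formulas that are inhabited when their atoms are variables ranging over the universe. $\TL$ is the set of formulas that are inhabited under the additional hypotheses that the atoms are mere propositions.
\end{definition}

Both sets contain $\mathsf{IEL}$, the scheme $\Box\Box A\rightarrow\Box A$ of lax logic \cite{fm}, and (\ref{eq:disjoint}). The last scheme does not follow from the others. Indeed, the others hold intuitionistically when $\Box$ is $\neg\neg$, whereas (\ref{eq:disjoint}) then yields $\neg\neg A\vee\neg A$.

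\begin{proposition}\label{prop:schematic}
Let $A^{\Box}$ result from $A$ by replacing every atom $p$ with $\Box p$. Then $A\in\TL$ iff $A^{\Box}\in\TLs$.
\end{proposition}
\begin{proof}
From left to right, substitute the mere proposition $\|p\|$ for $p$. Conversely, a mere proposition is logically equivalent to its truncation, and all connectives respect logical equivalence.
\end{proof}

\subsection{Proof-relevant Kripke models}

\begin{definition}
A \emph{model} is a poset $P$ of \emph{nodes} together with, for each atom, an up-set of nodes at which the atom \emph{holds}. It is \emph{capped} if every node lies below a maximal node. Each formula $A$ denotes a functor $\sem{A}\colon P\to\Set$:
\begin{itemize}
\item $\sem{p}(u)$ is a singleton if $p$ holds at $u$, and is empty otherwise;
\item $\top,\bot,\wedge,\vee$ denote the pointwise singleton, empty set, product and disjoint union;
\item $\sem{A\rightarrow B}(u)$ is the set of natural families $(f_v\colon\sem{A}(v)\to\sem{B}(v))_{v\geq u}$;
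\item $\sem{\Box A}(u)$ is a singleton if $\sem{A}(u)\neq\varnothing$, and is empty otherwise.
\end{itemize}
The formula $A$ is \emph{valid} in the model if $\sem{A}$ has a global element.
\end{definition}

For $v\geq u$, we write $x|v$ for the image at $v$ of an element $x$ at $u$.

Formulas are interpreted in the same way in any elementary topos: atoms denote subobjects of $1$, and $\Box A$ denotes the image of $A\to1$. We use the standard fact that $\Set^{P}$ is a model of type theory in which truncation is this image \cite{hofmann,awodey}. Thus every member of $\TL$ is valid in every model.

\subsection{A first-order theory of proofs}

Fix a finite set $\Sigma$ of formulas closed under subformulas. We isolate the part of type theory that we shall need.

\begin{definition}
The intuitionistic first-order theory $\UC$ has a sort, possibly empty, for each member of $\Sigma$. It has equality, projections, injections and application. Its axioms say that:
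\begin{itemize}
\item $\top$ has exactly one element, $\bot$ has none, and each atom has at most one;
\item $\Box A$ has at most one element, and is inhabited iff $A$ is;
\item $A\wedge B$ is the product, and $A\vee B$ the disjoint union, of $A$ and $B$;
\item elements of $A\rightarrow B$ that agree on all arguments are equal;
\item (\emph{unique choice}) for $A\rightarrow B\in\Sigma$ and every formula $\theta$, possibly with parameters,
\[\forall a{:}A\;\exists!b{:}B\;\theta(a,b)\;\rightarrow\;\exists f{:}(A\rightarrow B)\;\forall a{:}A\;\theta(a,fa).\]
\end{itemize}
A \emph{general model} is a Kripke model of $\UC$.
\end{definition}

Formally, sorts are unary predicates and operations are functional relations. Kripke's completeness theorem therefore applies: $\UC$ proves every sentence that is forced in all general models \cite[Chapter 2]{tvd}. After dividing out equality at each node, a general model provides a functor $u\mapsto X(u)$ for every $X\in\Sigma$. Products, sums and truncations are computed pointwise, but $(A\rightarrow B)(u)$ may omit some natural families.

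\begin{lemma}\label{lem:sound}
If $\UC$ proves a sentence $\exists!x{:}A\;\theta(x)$, then $A\in\TL$, and $A$ has a global element under every interpretation in an elementary topos.
\end{lemma}
\begin{proof}
When the atoms are mere propositions, all the types in $\Sigma$ are sets. We may thus read first-order formulas as mere propositions, by truncating $\exists$ and first-order disjunction. The axioms hold under this reading; for unique choice see \cite[\S 3.9]{hott}. One more use of unique choice extracts $x$. The same argument works in the internal logic of a topos \cite[Part II]{lambekscott}.
\end{proof}

\section{Completeness and decidability}\label{sec2}

A \emph{valuation} is a set $\sigma$ of atoms of $\Sigma$. For $X\in\Sigma$, let $X_\sigma$ be the finite set that $X$ denotes in the one-node model given by $\sigma$. Let $\hat\sigma$ be the sentence of $\UC$ saying that the atoms in $\sigma$ are inhabited and the others are not.

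\subsection{Classical nodes}

In this subsection we fix a general model. A node $v$ is \emph{classical} if it forces some $\hat\sigma$, and then we write $\sigma(v)=\sigma$. The nodes above a classical node are classical, with the same valuation. Every node has a classical node above it: choose one at which as many atoms as possible are inhabited.

\begin{lemma}\label{lem:classical}
At classical nodes $v$ there are bijections $X(v)\cong X_{\sigma(v)}$ that commute with the transition maps and the operations. For each $e\in X_\sigma$ there is a formula $\val_{\sigma,e}(x)$, independent of the model, which is forced at a node iff that node is classical with valuation $\sigma$ and $x$ corresponds to $e$.
\end{lemma}
\begin{proof}
By induction on $X$. If $X$ is an atom, $\top$, $\bot$ or $\Box A$, then both sets have at most one element and they are inhabited together; we take $\hat\sigma$ as the formula. Products and sums are treated componentwise.

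Let $X=A\rightarrow B$ and $\sigma=\sigma(v)$. An element $f\in X(v)$ induces a map $A_\sigma\to B_\sigma$. It induces the same map at every node above $v$, so by extensionality this map determines $f$. Every map $h\colon A_\sigma\to B_\sigma$ is induced, by unique choice for the formula $\bigwedge_e(\val_{\sigma,e}(a)\rightarrow\val_{\sigma,h(e)}(b))$. Finally, put
\[\val_{\sigma,h}(f)\;=\;\hat\sigma\wedge\forall a\,\textstyle\bigwedge_{e\in A_\sigma}\bigl(\val_{\sigma,e}(a)\rightarrow\val_{\sigma,h(e)}(fa)\bigr).\qedhere\]
\end{proof}

From now on we identify $X(v)$ with $X_{\sigma(v)}$ when $v$ is classical.

\begin{lemma}\label{lem:separation}
If $x,y\in X(u)$ and $x|v=y|v$ for all classical $v\geq u$, then $x=y$.
\end{lemma}
\begin{proof}
By induction on $X$. Sorts with at most one element and products are immediate. For a sum, any classical node above $u$ shows that $x$ and $y$ lie in the same summand, and the induction hypothesis applies. For an implication, the induction hypothesis shows that $x$ and $y$ agree on every argument at every $u'\geq u$, and we use extensionality.
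\end{proof}

We next determine which families of classical values come from an element. A \emph{span} is a triple $s=(u;v,w)$ where $v,w\geq u$ are classical. It gives relations
\[R_X(s)=\{(x|v,\,x|w): x\in X(u)\}\qquad(X\in\Sigma).\]
For any family of relations indexed by $\Sigma$ in this way, we put
\[R^{+}_{A\rightarrow B}=\{(f,f'): (fa,f'a')\in R_B\text{ for all }(a,a')\in R_A\},\]
and $R^{+}_X=R_X$ when $X$ is not an implication. Clearly $R_X(s)\subseteq R^{+}_X(s)$.

Given a finite list $\vec z$ of elements at $u$, of any sorts, the \emph{$\vec z$-colour} of a classical node $v\geq u$ is the pair $(\sigma(v),\vec z|v)$. There are finitely many colours. By Lemma~\ref{lem:classical}, each colour $c$ has a formula $\chi_c(\vec z)$ that is forced exactly at the classical nodes of that colour.

\begin{lemma}[Gluing]\label{lem:gluing}
Let $\gamma$ assign to every classical $v\geq u$ an element $\gamma(v)\in X_{\sigma(v)}$. Suppose that
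\begin{enumerate}
\item for some finite list $\vec z$ at $u$, the value $\gamma(v)$ depends only on the $\vec z$-colour of $v$;
\item $(\gamma(v),\gamma(w))\in R^{+}_X(u';v,w)$ for every span $(u';v,w)$ with $u'\geq u$.
\end{enumerate}
Then there is $x\in X(u)$ with $x|v=\gamma(v)$ for all classical $v\geq u$.
\end{lemma}
\begin{proof}
By induction on $X$. If $X$ is an atom, $\top$, $\bot$ or $\Box A$, then (2) for a span $(u;v,v)$ shows that $X(u)$ has an element, and its values are necessarily the required ones. Products are treated componentwise. For a sum, (2) for the spans $(u;v,w)$ shows that all values of $\gamma$ lie in the same summand, and we apply the induction hypothesis to that summand.

Let $X=A\rightarrow B$. Take $u'\geq u$ and $a\in A(u')$. The assignment $v\mapsto\gamma(v)(a|v)$ satisfies (1) at $u'$, with the list $\vec z|u',a$. It satisfies (2) for $B$ by the definition of $R^{+}_X$. Hence there is $b\in B(u')$ with
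\[b|v=\gamma(v)(a|v)\quad\text{for all classical }v\geq u',\]
and $b$ is unique by Lemma~\ref{lem:separation}. The displayed condition says that $u'$ forces
\[\theta(a,b)\;=\;\bigwedge_{c}\;\bigwedge_{e\in A_{\sigma_c}}\bigl(\chi_c(\vec z)\wedge\val_{\sigma_c,e}(a)\rightarrow\val_{\sigma_c,\gamma_c(e)}(b)\bigr).\]
Here $c$ ranges over the colours that occur above $u$, and $\sigma_c,\gamma_c$ are the valuation and the value of $\gamma$ at the nodes of colour $c$. So $u$ forces $\forall a\,\exists!b\,\theta$. Unique choice gives $f\in X(u)$ such that $u$ forces $\forall a\,\theta(a,fa)$. At a classical $v\geq u$ this means $f|v=\gamma(v)$.
\end{proof}

\subsection{Profiles and expansions}

A span carries a finite amount of data, which we now describe without reference to a model.

\begin{definition}
A \emph{profile} $\tau$ consists of valuations $\sigma,\sigma'$ and relations $R_X(\tau)\subseteq X_\sigma\times X_{\sigma'}$, for $X\in\Sigma$, such that:
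\begin{itemize}
\item $R_\top\neq\varnothing$, and $R_{\Box A}\neq\varnothing$ iff $R_A\neq\varnothing$;
\item $R_{A\wedge B}$ is the product, and $R_{A\vee B}$ the disjoint union, of $R_A$ and $R_B$;
\item $R_{A\rightarrow B}\subseteq R^{+}_{A\rightarrow B}$.
\end{itemize}
A \emph{network} is a directed multigraph without loops. Each vertex $v$ carries a valuation $\sigma(v)$, and each edge $\varepsilon\colon v\to w$ carries a profile with valuations $\sigma(v),\sigma(w)$ and relations $R_X(\varepsilon)$.

An \emph{$X$-labelling} of a network chooses elements $\ell(v)\in X_{\sigma(v)}$ so that $(\ell(v),\ell(w))\in R_X(\varepsilon)$ for every edge $\varepsilon\colon v\to w$. A \emph{weak} $X$-labelling is defined in the same way with $R^{+}_X$ in place of $R_X$.
\end{definition}

Every span determines a profile. The profile of a span $(v;v,v)$ with $\sigma(v)=\sigma$ is the \emph{diagonal} $\delta_\sigma$, in which all $R_X$ and all $R_X^{+}$ are identity relations.

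Let $\kappa$ be the maximum of $2$ and the sizes of the sets $X_\sigma$, and let $\beta=2^{|\Sigma|+1}\kappa^{|\Sigma|\kappa^2}$.

\begin{definition}
An \emph{expansion} of a profile $\tau$ with valuations $\sigma,\sigma'$ is a connected network with at most $\beta$ vertices, and with two distinct \emph{ends} $v_0,v_1$ carrying $\sigma,\sigma'$, such that for every $X\in\Sigma$:
\begin{enumerate}
\item[(E1)] every pair in $R_X(\tau)$ equals $(\ell(v_0),\ell(v_1))$ for some $X$-labelling $\ell$;
\item[(E2)] every weak $X$-labelling $\ell$ has $(\ell(v_0),\ell(v_1))\in R_X(\tau)$.
\end{enumerate}
Connectedness ignores the direction of edges. A set of profiles is \emph{self-expanding} if each member has an expansion all of whose profiles belong to the set. A union of such sets is self-expanding, so there is a largest one, which we call $\mathcal S$.
\end{definition}

\begin{lemma}\label{lem:realized}
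The profile of any span in any general model belongs to $\mathcal S$.
\end{lemma}
\begin{proof}
We show that the profiles of the spans of a given general model form a self-expanding set. Let $s=(u;v,w)$ be a span. For each $X\in\Sigma$ and each pair in $R_X(s)$, choose an element of $X(u)$ that produces this pair. We obtain a list $\vec z$ of length at most $|\Sigma|\kappa^2$. Write $c(v')$ for the $\vec z$-colour of a classical $v'\geq u$.

The network has two vertices $(c,0),(c,1)$ for each colour $c$ that occurs, so it has at most $\beta$ vertices. For each span $(u';v',w')$ with $u'\geq u$, it has an edge from $(c(v'),0)$ to $(c(w'),1)$ carrying the profile of that span. We keep one copy of parallel edges with equal profiles. The spans with $u'=u$ make the network connected. Its ends are $(c(v),0)$ and $(c(w),1)$.

For (E1), let $z$ be the element chosen for the given pair. Label $(c,0)$ and $(c,1)$ by the value of $z$ recorded in $c$. On an edge coming from $(u';v',w')$, the element $z|u'$ shows that the two labels are related.

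For (E2), let $\ell$ be a weak $X$-labelling. There is a diagonal edge from $(c,0)$ to $(c,1)$, so $\ell$ depends only on the colour. The assignment $v'\mapsto\ell(c(v'),0)$ then satisfies both hypotheses of Lemma~\ref{lem:gluing}. It therefore comes from an element of $X(u)$, and this element shows that the labels of the ends form a pair in $R_X(s)$.
\end{proof}

One-node models are general models, so every $\delta_\sigma$ belongs to $\mathcal S$.

In the other direction, repeated expansion produces a model in which implications denote \emph{all} natural families.

\begin{lemma}\label{lem:model}
Let $\mathcal G$ be a network with profiles in $\mathcal S$. There is a capped model such that, for every $X\in\Sigma$ valid in it, $\mathcal G$ has an $X$-labelling.
\end{lemma}
\begin{proof}
Fix an expansion within $\mathcal S$ for each member of $\mathcal S$. To \emph{expand} an edge $\varepsilon$ is to add a fresh copy of the expansion of its profile, identifying the two ends with the source and the target of $\varepsilon$. The edge $\varepsilon$ is kept. Expand all edges of $\mathcal G$, then all the new edges, and so on for $\omega$ stages. No loops arise. Let $\mathcal G_\varepsilon$ be the network formed by $\varepsilon$ and all its descendants in this process, with their vertices. It is connected. Applying (E1) stage by stage, we see that
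\begin{equation}\label{eq:extend}
\text{every pair in $R_X(\varepsilon)$ extends to an $X$-labelling of $\mathcal G_\varepsilon$.}
\end{equation}
In particular, $\mathcal G_\varepsilon$ has an $X$-labelling iff $R_X(\varepsilon)\neq\varnothing$.

The nodes of the model are all the edges and all the vertices. Vertices are maximal, and the nodes above an edge $\varepsilon$ are the edges and vertices of $\mathcal G_\varepsilon$. An atom $p$ holds at a vertex $v$ iff $p\in\sigma(v)$, and at an edge $\varepsilon$ iff $R_p(\varepsilon)\neq\varnothing$. This is an up-set by (\ref{eq:extend}). The model is capped, and $\sem{X}(v)=X_{\sigma(v)}$ at each vertex.

We claim that $x\mapsto(x|v)_v$ is a bijection from $\sem{X}(\varepsilon)$ onto the set of $X$-labellings of $\mathcal G_\varepsilon$. We argue by induction on $X$.

For atoms, $\top$ and $\bot$, the claim follows from (\ref{eq:extend}). For $\Box A$, both sets have at most one element. The first is inhabited iff $R_A(\varepsilon)\neq\varnothing$, by the induction hypothesis. The second is inhabited iff $R_{\Box A}(\varepsilon)\neq\varnothing$, which is the same condition. Products are treated componentwise. For sums, connectedness of $\mathcal G_\varepsilon$ ensures that a labelling takes all its values in one summand.

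Let $X=A\rightarrow B$. Take $f\in\sem{X}(\varepsilon)$ and put $\ell(v)=f_v$. By naturality and the induction hypothesis, at an edge $\varepsilon'\geq\varepsilon$ the map $f_{\varepsilon'}$ sends an $A$-labelling $\alpha$ of $\mathcal G_{\varepsilon'}$ to the $B$-labelling
\begin{equation}\label{eq:apply}
v\mapsto\ell(v)(\alpha(v)).
\end{equation}
So $\ell$ determines $f$. By (\ref{eq:extend}), every pair in $R_A(\varepsilon')$ comes from some such $\alpha$. Hence $\ell$ is a weak $X$-labelling of $\mathcal G_\varepsilon$. Now (E2), applied to the expansion of each $\varepsilon'\geq\varepsilon$, shows that $\ell$ is an $X$-labelling. Conversely, if $\ell$ is an $X$-labelling of $\mathcal G_\varepsilon$, then (\ref{eq:apply}) is a $B$-labelling because $R_X\subseteq R^{+}_X$. These maps form a natural family with values $\ell(v)$ at the vertices. This proves the claim.

By the claim, the values of a global element of $\sem{X}$ at the vertices of $\mathcal G$ form an $X$-labelling.
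\end{proof}

We can now combine the two constructions.

\begin{theorem}[Completeness]\label{thm:complete}
For $A\in\Sigma$, the following are equivalent:
\begin{enumerate}
\item $A\in\TL$;
\item $A$ has a global element in every elementary topos, whenever its atoms denote subobjects of $1$;
\item $A$ is valid in every capped model;
\item there are elements $e_\sigma\in A_\sigma$, one for each valuation, such that $(e_\sigma,e_{\sigma'})\in R_A(\tau)$ for every $\tau\in\mathcal S$ with valuations $\sigma,\sigma'$.
\end{enumerate}
\end{theorem}
\begin{proof}
Each of (1) and (2) implies validity in every model, hence (3).

Assume (3). Consider the network with two vertices $(\sigma,0),(\sigma,1)$ for each valuation, and with an edge from $(\sigma,0)$ to $(\sigma',1)$ for each $\tau\in\mathcal S$ with valuations $\sigma,\sigma'$. By Lemma~\ref{lem:model} it has an $A$-labelling. Since $\delta_\sigma\in\mathcal S$, the vertices $(\sigma,0)$ and $(\sigma,1)$ receive the same label $e_\sigma$. This gives (4).

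Assume (4), and let $\theta(x)=\bigwedge_\sigma(\hat\sigma\rightarrow\val_{\sigma,e_\sigma}(x))$. Take any node of any general model. By Lemma~\ref{lem:realized}, the assignment $v\mapsto e_{\sigma(v)}$ satisfies the hypotheses of Lemma~\ref{lem:gluing} there, with the empty list. By that lemma and Lemma~\ref{lem:separation}, the node forces $\exists!x\,\theta(x)$. Hence $\UC$ proves this sentence, and Lemma~\ref{lem:sound} gives (1) and (2).
\end{proof}

Let $\tow(0)=1$ and $\tow(k+1)=2^{\tow(k)}$.

\begin{theorem}[Decidability]\label{thm:decidable}
Whether $A\in\TL$ can be decided in time $\tow(O(|A|))$.
\end{theorem}
\begin{proof}
Let $\Sigma$ be the set of subformulas of $A$. Start with all profiles, and repeatedly delete any profile that has no expansion within the remaining set. No member of $\mathcal S$ is ever deleted, and the final set is self-expanding, so it is $\mathcal S$. Then check condition (4) of Theorem~\ref{thm:complete}.

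Expansions have at most $\beta$ vertices, and parallel edges with equal profiles are redundant. So all these steps can be performed by exhaustive search in time elementary in $|\Sigma|+\kappa$. Each connective adds a bounded number of exponentials to the sizes of the sets $X_\sigma$, so $\kappa\leq\tow(O(|A|))$.
\end{proof}

\section{The lower bound}\label{sec3}

The class \textsc{Tower} consists of the problems decidable in time $\tow(h(n))$ for some elementary function $h$. Hardness refers to elementary many-one reductions, and a \textsc{Tower}-hard problem is not decidable in elementary time \cite{schmitz}.

\subsection{Connected functors}

Fix a model $P$. An \emph{element} of a functor $K\colon P\to\Set$ is a pair $(u,k)$ with $k\in K(u)$. Elements are ordered by $(u,k)\leq(v,k|v)$ for $u\leq v$. An atom holds at $(u,k)$ if it holds at $u$. The \emph{support} of $K$ is the up-set $\{u:K(u)\neq\varnothing\}$.

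A \emph{path} is a finite sequence of elements in which neighbours are comparable. The functor $K$ is \emph{connected} if it has an element and any two elements are joined by a path. Every functor is the sum of its connected components.

We write $K\models A$ if there is a natural transformation $K\to\sem{A}$. Otherwise $K$ \emph{refutes} $A$. If $K\models A$ and there is a map $K'\to K$, then $K'\models A$.

\begin{lemma}\label{lem:forcing}
Let $K$ be connected.
\begin{enumerate}
\item $K\models p$ iff $p$ holds at every element of $K$.
\item $K\models A\wedge B$ iff $K\models A$ and $K\models B$.
\item $K\models A\vee B$ iff $K\models A$ or $K\models B$.
\item $K\models A\rightarrow B$ iff every component of $K\times\sem{A}$ satisfies $B$. Equivalently, every connected functor that maps to $K$ and satisfies $A$ also satisfies $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Items (1) and (2) are immediate. For (3), the summand chosen by a map into a sum is constant along paths. For (4), maps $K\to\sem{A\rightarrow B}$ correspond to maps $K\times\sem{A}\to\sem{B}$, which can be chosen separately on each component. Each component maps to $K$ and to $\sem{A}$, and any connected functor that maps to both also maps into some component.
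\end{proof}

\subsection{The tiling formula}

A \emph{tile system} $\mathcal D$ consists of a finite set $T$, relations $\mathit{Hor},\mathit{Ver}\subseteq T^2$, and a tile $t_0\in T$. A \emph{tiling} is a map $f\colon\mathbb N^2\to T$ such that $f(0,0)=t_0$ and, for all $k,l$,
\[(f(k,l),f(k+1,l))\in\mathit{Hor},\qquad(f(k,l),f(k,l+1))\in\mathit{Ver}.\]
It is \emph{$m$-stable} if $f(k,l)=f(\min(k,m),\min(l,m))$ for all $k,l$.

Fix $\mathcal D$ and a number $n$. We use four \emph{kinds}: $0,1$ for horizontal coordinates and $2,3$ for vertical ones. The partner $i'$ of a kind $i$ is given by $0\leftrightarrow1$ and $2\leftrightarrow3$. The \emph{relation symbols} are $\mathsf S_i$, of kinds $(i,i')$, for every $i$, and $\mathsf T^{ij}_t$, of kinds $(i,j)$, for $i\in\{0,1\}$, $j\in\{2,3\}$ and $t\in T$.

There are two atoms $q,g$ that have no kind. The atoms of kind $i$ are $g_i$, $d_i$, and $a^{r,i}_{k,b}$ for each symbol $r$ that has $i$ among its kinds, each $0\leq k\leq n$, and each $b\in\{0,1\}$. In the intended model, each atom says that nodes of a certain form are \emph{absent}.

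Let $Z$ be the conjunction of all atoms other than $q$. Let $U_i$ be the conjunction of $g$ and of all atoms of the three kinds other than $i$. For a symbol $r$ of kinds $(i,j)$, put
\[L^r_{k,b}=a^{r,i}_{k,b}\wedge a^{r,j}_{k,b},\qquad Y^r_0=\top,\qquad Y^r_{k+1}=Y^r_k\rightarrow L^r_{k,0}\vee L^r_{k,1},\qquad\rel{r}=Y^r_{n+1}.\]

\begin{definition}
Let $\Theta$ be the conjunction of the following formulas. In (H1) and (H3), $i$ is any kind. In (H4)--(H6), $i\in\{0,1\}$ and $j\in\{2,3\}$.
\begin{enumerate}
\item[(H0)] $\Box(Z\vee q)$
\item[(H1)] $(U_i\rightarrow g_i\vee q)\rightarrow(g\wedge g_i)\vee q$
\item[(H2)] $(\rel{\mathsf T^{02}_{t_0}}\rightarrow d_0\vee d_2)\rightarrow g_0\vee g_2$
\item[(H3)] $(\rel{\mathsf S_i}\rightarrow d_i\vee d_{i'})\rightarrow d_i\vee g_{i'}$
\item[(H4)] $\bigl((\bigvee_{t\in T}\rel{\mathsf T^{ij}_t})\rightarrow d_i\vee d_j\bigr)\rightarrow d_i\vee d_j$
\item[(H5)] $\rel{\mathsf S_i}\wedge\rel{\mathsf T^{ij}_t}\wedge\rel{\mathsf T^{i'j}_{t'}}\rightarrow d_i\vee d_{i'}\vee d_j$, for $(t,t')\notin\mathit{Hor}$
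\item[(H6)] $\rel{\mathsf S_j}\wedge\rel{\mathsf T^{ij}_t}\wedge\rel{\mathsf T^{ij'}_{t'}}\rightarrow d_i\vee d_j\vee d_{j'}$, for $(t,t')\notin\mathit{Ver}$
\end{enumerate}
The \emph{tiling formula} is $\Phi(\mathcal D,n)=\Theta\rightarrow g\vee q$.
\end{definition}

This formula has one occurrence of $\Box$, and its size is polynomial in $|T|+n$.

\subsection{From tilings to countermodels}

\begin{proposition}\label{prop:countermodel}
If $\mathcal D$ has an $m$-stable tiling with $m<\tow(n)$, then $\Phi(\mathcal D,n)\notin\TL$.
\end{proposition}
\begin{proof}
We build a model with a greatest node $o$. In such a model, $K$ is connected iff $K(o)$ is a singleton. So the restriction of a connected functor to a non-empty up-set is connected. By induction on a $\Box$-free formula $A$, using Lemma~\ref{lem:forcing}, it follows that whether a connected $K$ satisfies $A$ depends only on its support. We may therefore evaluate such formulas on non-empty up-sets $W$. The clause for implication becomes: $W\models A\rightarrow B$ iff every non-empty up-set $W'\subseteq W$ that satisfies $A$ also satisfies $B$.

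Let $f$ be the tiling. We interpret the symbols as relations on $\{0,\dots,m\}$:
\[\mathsf S_i=\{(c,\min(c+1,m)):c\leq m\},\qquad\mathsf T^{ij}_t=\{(c,c'):f(c,c')=t\}.\]
Define sets of \emph{names} by letting $N_0$ be a singleton and $N_{k+1}=\{0,1\}^{N_k}$. Since $|N_n|=\tow(n)$, we can fix an injection $\nu\colon\{0,\dots,m\}\to N_n$.

Besides $o$, the model has the following nodes:
\begin{itemize}
\item nodes $\mathbf q$, $\mathbf g$, and $\mathbf g_i$ for each kind $i$;
\item \emph{coordinates} $(i,c)$, for each kind $i$ and $c\leq m$;
\item \emph{$r$-tags} $(r,i,k,x,b)$, where $i$ is one of the kinds of the symbol $r$; such a tag has \emph{level} $k\leq n$, \emph{name} $x\in N_k$ and \emph{bit} $b\in\{0,1\}$.
\end{itemize}
The order is generated by making $o$ greatest and by the following inequalities. In the last two, $r$ has kinds $(i,j)$.
\begin{align*}
&\mathbf g\leq\mathbf g_i\leq(i,c),\\
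&(r,i,k+1,x,b)\leq(r,i,k,y,x(y))&&\text{for all }y\in N_k,\\
&(i,c)\leq(r,i,n,\nu(c'),0)&&\text{whenever }(c,c')\notin r,\\
&(j,c')\leq(r,j,n,\nu(c'),1).
\end{align*}
Each atom fails exactly on the down-set of its designated nodes. These are $\mathbf q$ for $q$, $\mathbf g$ for $g$, $\mathbf g_i$ for $g_i$, the coordinates $(i,c)$ for $d_i$, and the tags $(r,i,k,x,b)$ for $a^{r,i}_{k,b}$. Thus an up-set refutes an atom iff it contains one of its designated nodes.

We claim that $W$ refutes $Y^r_{k+1}$ iff $W$ contains two $r$-tags of level $k$ with equal names and opposite bits. By definition, $W$ refutes $Y^r_{k+1}$ iff some $W'\subseteq W$ satisfies $Y^r_k$ and contains two $r$-tags of level $k$ with opposite bits. We may take $W'$ to be generated by these two tags. Let $x,x'$ be their names. It remains to see that $W'\models Y^r_k$ iff $x=x'$. For $k=0$ both statements are true. For $k>0$, the $r$-tags of level $k-1$ and name $y$ in $W'$ have the bits $x(y)$ and $x'(y)$, so the equivalence follows from the claim for $k-1$.

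Let $r$ have kinds $(i,j)$. The claim for $k=n$ gives:
\begin{equation}\label{eq:relation}
\text{the up-set generated by $(i,c)$ and $(j,c')$ satisfies $\rel{r}$}\quad\text{iff}\quad(c,c')\in r.
\end{equation}

We now check $\Theta$. The node $\mathbf q$ satisfies $Z$ and all other nodes satisfy $q$, so (H0) is valid. For each remaining hypothesis, let $W$ refute its conclusion. We show that $W$ refutes its premise.
\begin{itemize}
\item For (H1), $W$ contains $\mathbf q$ and $\mathbf g_i$. The up-set that they generate satisfies $U_i$ and refutes $g_i\vee q$.
\item For (H2), $W$ contains the coordinates $(0,0)$ and $(2,0)$. For (H3), it contains a coordinate $(i,c)$ and all coordinates of kind $i'$, including $(i',\min(c+1,m))$. For (H4), it contains coordinates $(i,c)$ and $(j,c')$, and $(c,c')\in\mathsf T^{ij}_{f(c,c')}$. In each case, (\ref{eq:relation}) shows that the up-set generated by the two coordinates witnesses the failure of the premise.
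\item For (H5), $W$ contains coordinates $(i,c)$, $(i',c')$ and $(j,l)$. If the premise held, then (\ref{eq:relation}) would give $c'=\min(c+1,m)$, $t=f(c,l)$ and $t'=f(c',l)=f(c+1,l)$. This contradicts $(t,t')\notin\mathit{Hor}$. The case of (H6) is symmetric.
\end{itemize}
So $\Theta$ is valid in the model, while $g\vee q$ is not.
\end{proof}

\subsection{From countermodels to tilings}

An arbitrary countermodel need not have a greatest node. A path witnessing the failure of an implication may then cross many times between the parts that stand for two coordinates, and a proof may take different values at different crossings. We use (H0) and (H1) to rule this out at one suitable maximal node.

Throughout this subsection, assume $\Phi(\mathcal D,n)\notin\TL$. By Theorem~\ref{thm:complete} and Lemma~\ref{lem:forcing}, there is a capped model in which some component of $\sem{\Theta}$ refutes $g$ and $q$. We replace the model by the poset of elements of that component. The up-set of an element $(u,k)$ is isomorphic to the up-set of $u$, so denotations are preserved. We obtain a connected capped model in which $\Theta$ is valid and each of $g,q$ fails somewhere. Every functor on this model satisfies (H0)--(H6).

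Choose nodes $u_0,\dots,u_s$ such that $g$ fails at $u_0$, $q$ fails at $u_s$, and neighbours have a common maximal upper bound. We may assume that $q$ holds at all the nodes before $u_s$. By (H0), every node satisfies $Z$ or $q$. Hence $s\geq1$, and $Z$ holds at $u_s$. Fix a maximal node $o$ above $u_{s-1}$ and $u_s$.

Let $Q$ be the up-set of $u_s$, and let $K_0$ be the up-set generated by $u_0,\dots,u_{s-1}$. We regard them as subfunctors of $1$. Both are connected and contain $o$, and
\[Q\models Z,\qquad Q\not\models q,\qquad K_0\models q,\qquad K_0\not\models g.\]

A \emph{pointed} functor is a functor $K$ with a \emph{base point} in $K(o)$. Since $o$ is maximal, identifying elements over $o$ produces a functor again. In particular we can form the \emph{wedge} $K\wdg K'$, which is the sum of two pointed functors with their base points identified. A map out of the wedge is a pair of maps that agree at the base points. A wedge of connected functors is connected.

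\begin{definition}
An \emph{$i$-part} is a connected pointed functor that satisfies $U_i\wedge q$. It is \emph{proper} if it refutes $d_i$. A \emph{refinement} of an $i$-part $M$ is an $i$-part with a map to $M$ that preserves the base point.
\end{definition}

\begin{lemma}\label{lem:roots}
For each kind $i$ there is an $i$-part $G_i$ that refutes $g_i$.
\end{lemma}
\begin{proof}
The wedge $K_0\wdg Q$ refutes $g$ and $q$. By (H1), it refutes $U_i\rightarrow g_i\vee q$. So it contains a path, along which $U_i$ holds, from an element where $q$ fails to an element where $g_i$ fails. The first element lies in $Q$ and the last in $K_0$. Hence a final segment of the path starts at the base point and stays in $K_0$. Let $G_i$ be the component of the base point in $K_0\times\sem{U_i}$.
\end{proof}

We shall use the following observation twice. On an up-set where all atoms of a formula $B$ hold, $\sem{B}$ is a constant functor. This follows by induction on $B$, since a natural family between constant functors on a principal up-set is constant.

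\begin{lemma}\label{lem:constant}
If $M$ is an $i$-part and $B$ is a formula in the atoms of $\Theta$, then every map $M\to\sem{B}$ is constant on $M(o)$.
\end{lemma}
\begin{proof}
Let $x,y\in M(o)$ be distinct, and choose a kind $j\neq i$. Form the sum of $Q$, $M$ and $G_j$. Identify the base point of $Q$ with $x$, and that of $G_j$ with $y$. The result is connected and refutes $q$ and $g_j$. By (H1) for $j$, it contains a path, along which $U_j$ holds, from an element where $q$ fails to an element where $g_j$ fails.

The atom $q$ fails only in $Q$, and $g_j$ fails only in $G_j$. So some segment of the path runs inside $M$ from $x$ to $y$. Along this segment $U_i\wedge U_j\wedge q$ holds, and this conjunction contains every atom. By the observation above, the map takes the same value at $x$ and at $y$.
\end{proof}

\begin{lemma}[Straightening]\label{lem:straight}
Let $M$ be an $i$-part and $M'$ a $j$-part, with $i\neq j$, and let $B$ be a formula in the atoms of $\Theta$. If $M\wdg M'$ refutes $B\rightarrow d_i\vee d_j$, then $M$ and $M'$ have proper refinements whose wedge satisfies $B$.
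\end{lemma}
\begin{proof}
Some component $C$ of $(M\wdg M')\times\sem{B}$ refutes both $d_i$ and $d_j$. This product is the union of the two sides $M\times\sem{B}$ and $M'\times\sem{B}$. They meet exactly in the elements $(*,e)$, where $*$ is the base point and $e\in\sem{B}(o)$.

A component of $M\times\sem{B}$ that contains such an element is an $i$-part, with that element as its base point. By Lemma~\ref{lem:constant}, applied to the second projection, it contains no other element of this form. The same is true on the other side.

Now $d_i$ fails only on the first side and $d_j$ only on the second. So $C$ consists of one component of each side, joined at a single element $(*,e)$. These two components are proper refinements of $M$ and $M'$, and their wedge $C$ satisfies $B$.
\end{proof}

\begin{lemma}\label{lem:third}
Let $r$ have kinds $(i,j)$. Let $M,M',M''$ be parts of kinds $i$, $j$ and a third kind, respectively. If $M\wdg M'\models\rel{r}$, then $M\wdg M'\wdg M''\models\rel{r}$.
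\end{lemma}
\begin{proof}
All atoms of $\rel{r}$ hold on the support of $M''$, so $\sem{\rel{r}}$ is constant there. Extend the given map to $M''$ by its value at the base point.
\end{proof}

\begin{proposition}\label{prop:tiling}
If $\Phi(\mathcal D,n)\notin\TL$, then $\mathcal D$ has a tiling.
\end{proposition}
\begin{proof}
By K\"onig's lemma, it suffices to tile $\{0,\dots,m\}^2$ for every $m$, with $t_0$ at the origin. We construct proper parts $C_0,\dots,C_m$ of kinds $0,1,0,\dots$ and $D_0,\dots,D_m$ of kinds $2,3,2,\dots$. During the construction we repeatedly replace a part by a proper refinement. Any formula already satisfied by a wedge of our parts remains satisfied after such a replacement.

First, $G_0\wdg G_2$ refutes $g_0\vee g_2$. By (H2) and Lemma~\ref{lem:straight}, there are proper $C_0,D_0$ with $C_0\wdg D_0\models\rel{\mathsf T^{02}_{t_0}}$. Put $f(0,0)=t_0$.

Next, suppose that $C_k$ has been constructed and has kind $i$. Then $C_k\wdg G_{i'}$ refutes $d_i\vee g_{i'}$. By (H3) and Lemma~\ref{lem:straight}, after refining $C_k$ we obtain a proper $C_{k+1}$ with $C_k\wdg C_{k+1}\models\rel{\mathsf S_i}$. The parts $D_l$ are constructed in the same way.

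Finally, consider each $(k,l)\neq(0,0)$ in turn, and let $i,j$ be the kinds of $C_k,D_l$. The wedge $C_k\wdg D_l$ refutes $d_i\vee d_j$. By (H4) and Lemma~\ref{lem:straight}, after refining both parts it satisfies $\bigvee_t\rel{\mathsf T^{ij}_t}$. Being connected, it satisfies one disjunct. Let $f(k,l)$ be the corresponding tile.

Let $k<m$, $t=f(k,l)$ and $t'=f(k+1,l)$. By Lemma~\ref{lem:third}, the connected functor $C_k\wdg C_{k+1}\wdg D_l$ satisfies $\rel{\mathsf S_i}\wedge\rel{\mathsf T^{ij}_t}\wedge\rel{\mathsf T^{i'j}_{t'}}$. It refutes $d_i\vee d_{i'}\vee d_j$, because the three parts are proper. So $(t,t')\in\mathit{Hor}$ by (H5). The vertical condition follows in the same way from (H6).
\end{proof}

\begin{theorem}[Complexity]\label{thm:tower}
$\TL$ is \textsc{Tower}-complete, and it is \textsc{Tower}-hard already for formulas with one occurrence of $\Box$. The logic $\TLs$ is \textsc{Tower}-hard.
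\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:decidable}. For the lower bound, take a deterministic Turing machine with a single one-way infinite tape that halts on every input $w$ within $s=\tow(h(|w|))$ steps, where $h$ is elementary. We let an accepting configuration repeat forever.

We use the usual tile system $\mathcal D_w$ in which row $l$ spells the $l$-th configuration. A tile records the contents of a cell and of its two neighbours, including the state if the head is there. It also has flags for the first row and the first column. In the first row it has a counter, capped at $|w|+2$, that prescribes the input. The relations propagate the flags and the counter from the origin, match overlapping records, and apply the transition function. No tile contains the rejecting state. The system $\mathcal D_w$ is computable in polynomial time. It has no tiling if $w$ is rejected, and it has an $(s+|w|+3)$-stable tiling if $w$ is accepted.

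Put $n=h(|w|)+|w|+4$, so that $s+|w|+3<\tow(n)$. By Propositions~\ref{prop:countermodel} and~\ref{prop:tiling}, we have $\Phi(\mathcal D_w,n)\in\TL$ iff $w$ is rejected. This reduction is elementary, and \textsc{Tower} is closed under complement. The statement about $\TLs$ follows by Proposition~\ref{prop:schematic}.
\end{proof}

\section{Analyticity and corollaries}\label{sec4}

\subsection{Subformula property}

We use a liberal notion of analyticity, so that the negative result does not depend on a particular choice of rules.

\begin{definition}\label{def:analytic}
A \emph{sequent} $\Gamma\Rightarrow A$ consists of a finite set of formulas and a formula. An \emph{inference} has a finite set of sequents as premises and a sequent as conclusion. A \emph{calculus} is a set of inferences that is decidable in elementary time. Its \emph{theorems} are the formulas $A$ for which $\varnothing\Rightarrow A$ is derivable.

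A calculus is \emph{analytic} if from each formula $A$ one can compute, in elementary time, a finite set $F(A)$ of formulas with the following property: if $A$ is a theorem, then it has a derivation that uses only formulas in $F(A)$.
\end{definition}

Natural deduction fits this definition, with $\Gamma$ the set of open assumptions. Rules may discharge assumptions and may have any finite number of premises, as the $\Box$-introduction of \cite{analytic} does. The subformula property is the case where $F(A)$ is the set of subformulas of $A$. One may also take all formulas of elementarily bounded size in the atoms of $A$. Systems whose sequents have further structure, such as labels or nesting, are not covered.

\begin{theorem}\label{thm:analytic}
No analytic calculus has $\TL$ or $\TLs$ as its set of theorems.
\end{theorem}
\begin{proof}
The number of sequents over $F(A)$ is exponential in $|F(A)|$, and the number of possible inferences between them is doubly exponential. So we can compute, in elementary time, the least set of such sequents that is closed under the inferences of the calculus. This decides whether $A$ is a theorem, contrary to Theorem~\ref{thm:tower}.
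\end{proof}

In particular, no choice of additional rules makes $\mathsf{IEL}^{-}$ sound and complete for truncation while keeping it an analytic calculus in this sense.

\subsection{Further properties}

The lower bound needs both $\vee$ and $\Box$.

\begin{proposition}
A $\vee$-free formula belongs to $\TL$ iff erasing its boxes gives an intuitionistic theorem. A $\Box$-free formula belongs to $\TL$ iff it is an intuitionistic theorem. Hence both fragments are in \textsc{PSpace}.
\end{proposition}
\begin{proof}
A $\vee$-free formula denotes a mere proposition, and so do its subformulas. Its boxes can therefore be erased, and it is enough to treat $\Box$-free formulas.

Intuitionistic theorems are inhabited. Conversely, a non-theorem is refuted at the root of a finite tree model. On a tree, the support of a connected functor $K$ has a least node. By Lemma~\ref{lem:forcing} and induction on $A$, we have $K\models A$ iff that node forces $A$ in the ordinary sense. Taking $K=1$ shows that the non-theorem is not valid. The space bound is that of intuitionistic logic \cite{statman}.
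\end{proof}

\begin{corollary}
The set $\TL$ does not change if type theory is extended by equality reflection, or if it is extended by univalence and propositional resizing.
\end{corollary}
\begin{proof}
The first extension is interpreted in $\Set^P$ \cite{hofmann,awodey}. The second is interpreted in every Grothendieck $(\infty,1)$-topos \cite{shulman}, in particular in that of functors from $P$ to spaces. There our formulas denote $0$-truncated objects, and these are the functors $\sem{A}$. So a formula that is provable in either extension is valid in every model, and Theorem~\ref{thm:complete} applies.
\end{proof}

Two properties that \cite{analytic} derives from normalization hold for $\TL$ as well.

\begin{corollary}[Reflection rule and disjunction property]
If $\Box A\in\TL$, then $A\in\TL$. If $A\vee B\in\TL$, then $A\in\TL$ or $B\in\TL$.
\end{corollary}
\begin{proof}
Given a model, add a least node at which all atoms fail. If $\Box A\in\TL$, then $\sem{A}$ has an element at the new node. This element gives a global element on the original model, so $A\in\TL$ by Theorem~\ref{thm:complete}. For the second statement, add such a node below the disjoint union of a countermodel of $A$ and a countermodel of $B$. Neither formula has an element at the new node, so $A\vee B$ is not valid.
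\end{proof}

\section*{Conclusion and related works}

Over mere propositions, reading verification as truncation determines a decidable logic, which is the same in type theory, in toposes and in proof-relevant Kripke models. The interaction of truncation with disjunction makes this logic \textsc{Tower}-complete, and so places it beyond analytic calculi of the kind developed in \cite{analytic}.

Awodey and Bauer \cite{awodey} introduced the semantics of truncation as an image and noted its modal laws. Kraus, Escard\'o, Coquand and Altenkirch \cite{keca} studied when a proof can be recovered from its truncation, and Pezlar \cite{pezlar} compared truncation with a modality of judgmental existence. We know of no earlier decision procedure for $\TL$, and of no earlier non-elementary lower bound for $\TL$ or $\TLs$.

Several of our tools have precedents. The condition $R_X\subseteq R^{+}_X$ is familiar from prelogical relations \cite{hs}, and the computation of $\mathcal S$ follows Pratt's elimination method \cite{pratt}. The evaluation on up-sets in Proposition~\ref{prop:countermodel} is the team semantics of Ciardelli, Iemhoff and Yang \cite{ciy}. That semantics validates $(p\rightarrow A\vee B)\rightarrow(p\rightarrow A)\vee(p\rightarrow B)$, which $\TL$ does not, so it cannot replace the arguments of Section~\ref{sec2} or Lemma~\ref{lem:straight}. Nested names go back to Stockmeyer \cite{stockmeyer}, and L\"uck \cite{luck} proved non-elementary bounds for modal team logic with classical negation. Tilings are used for the undecidability of Medvedev's logic by Almeida and Knudstorp \cite{ak}, who also divide coordinates by parity; that result was obtained independently by Pawlowski \cite{pawlowski}.

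The main question left open is whether $\TLs$ is decidable. Our procedure relies on the finiteness of the sets $X_\sigma$, which is lost when an atom may have infinitely many proofs.

\begin{thebibliography}{99}

\bibitem{ak}
Rodrigo Nicolau Almeida and S{\o}ren Brinck Knudstorp.
Medvedev logic is undecidable.
arXiv:2609.13359, 2026.

\bibitem{artemov}
Sergei Artemov and Tudor Protopopescu.
Intuitionistic epistemic logic.
\emph{The Review of Symbolic Logic}, 9(2):266--298, 2016.

\bibitem{awodey}
Steve Awodey and Andrej Bauer.
Propositions as [types].
\emph{Journal of Logic and Computation}, 14(4):447--471, 2004.

\bibitem{ciy}
Ivano Ciardelli, Rosalie Iemhoff, and Fan Yang.
Questions and dependency in intuitionistic logic.
\emph{Notre Dame Journal of Formal Logic}, 61(1):75--115, 2020.

\bibitem{fm}
Matt Fairtlough and Michael Mendler.
Propositional lax logic.
\emph{Information and Computation}, 137(1):1--33, 1997.

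\bibitem{hofmann}
Martin Hofmann.
Syntax and semantics of dependent types.
In \emph{Semantics and Logics of Computation}, pages 79--130. Cambridge University Press, 1997.

\bibitem{hs}
Furio Honsell and Donald Sannella.
Prelogical relations.
\emph{Information and Computation}, 178(1):23--43, 2002.

\bibitem{keca}
Nicolai Kraus, Mart\'in Escard\'o, Thierry Coquand, and Thorsten Altenkirch.
Notions of anonymous existence in Martin-L\"of type theory.
\emph{Logical Methods in Computer Science}, 13(1), 2017.

\bibitem{ky}
Vladimir N. Krupski and Alexey Yatmanov.
Sequent calculus for intuitionistic epistemic logic IEL.
In \emph{Logical Foundations of Computer Science}, pages 187--201. Springer, 2016.

\bibitem{lambekscott}
Joachim Lambek and Philip J. Scott.
\emph{Introduction to Higher Order Categorical Logic}.
Cambridge University Press, 1986.

\bibitem{luck}
Martin L\"uck.
Canonical models and the complexity of modal team logic.
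\emph{Logical Methods in Computer Science}, 15(2), 2019.

\bibitem{pawlowski}
Pawel Pawlowski.
Medvedev logic is not decidable. It is $\Pi^0_1$-complete. Who would have guessed?
arXiv:2609.11576, 2026.

\bibitem{analytic}
Cosimo Perini Brogi.
An analytic calculus for intuitionistic belief.
arXiv preprint, 2021.

\bibitem{brogi}
Cosimo Perini Brogi.
Curry-Howard-Lambek correspondence for intuitionistic belief.
\emph{Studia Logica}, 2021. arXiv:2006.02417.

\bibitem{pezlar}
Ivo Pezlar.
A logic of judgmental existence and its relation to proof irrelevance.
arXiv:2405.14481, 2024.

\bibitem{pratt}
Vaughan R. Pratt.
Models of program logics.
In \emph{20th Annual Symposium on Foundations of Computer Science}, pages 115--122, 1979.

\bibitem{schmitz}
Sylvain Schmitz.
Complexity hierarchies beyond Elementary.
\emph{ACM Transactions on Computation Theory}, 8(1), 2016.

\bibitem{shulman}
Michael Shulman.
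All $(\infty,1)$-toposes have strict univalent universes.
arXiv:1904.07004, 2019.

\bibitem{statman}
Richard Statman.
Intuitionistic propositional logic is polynomial-space complete.
\emph{Theoretical Computer Science}, 9(1):67--72, 1979.

\bibitem{stockmeyer}
Larry J. Stockmeyer.
\emph{The Complexity of Decision Problems in Automata Theory and Logic}.
PhD thesis, MIT, 1974.

\bibitem{tvd}
Anne S. Troelstra and Dirk van Dalen.
\emph{Constructivism in Mathematics: An Introduction}, volume I.
North-Holland, 1988.

\bibitem{hott}
The Univalent Foundations Program.
\emph{Homotopy Type Theory: Univalent Foundations of Mathematics}.
Institute for Advanced Study, 2013.

\end{thebibliography}

\end{document}
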